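# Exact Risk and Critical Concavity for Low-Rank Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Analyses of nonconvex penalties for low-rank matrix estimation bound the concavity of the penalty from above. We ask how much concavity is necessary. For Gaussian matrix sensing, we determine the exact asymptotic worst-case error of the best penalty of concavity at most $\zeta$, among all functions of the singular values. For $m\times m$ matrices of rank $r\ll m$ and $n\gg rm$ observations, the best convex penalty loses a factor of 3 to the minimax error. If $n\gtrsim\sqrt r\,m^{3/2}$, the minimax error can be approached if and only if $\zeta\ge1/2$. If $n\ll\sqrt r\,m^{3/2}$, every $\zeta>0$ suffices, because fitting the noise can substitute for concavity. One formula covers both regimes, the transition between them, and rectangular matrices.

## 1 Introduction

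Low-rank matrices are commonly estimated by least squares with a penalty on the singular values. The nuclear norm attains the minimax rate (Candès and Plan, 2011), but it shrinks strong and weak components alike. Folded concave penalties such as SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) reduce this bias. Gui and Gu (2015) studied them for matrices, assuming that the concavity $\zeta_-$ of the penalty is below the curvature $\kappa$ of the loss, and illustrated their bound with the choice $\zeta_-=\kappa/2$. In that analysis, as in Loh and Wainwright (2015), concavity is a cost that enters through $1/(\kappa-\zeta_-)$. What a given amount of it buys is left open.

Sharp constants are known for particular estimators. In denoising a square matrix of fixed rank, Gavish and Donoho (2017), building on Shabalin and Nobel (2013), showed that optimal shrinkage, hard thresholding and soft thresholding have worst-case errors in the ratio $2:3:6$. Agterberg and Vidal (2025) proved that the nuclear norm and factorized estimators in symmetric matrix sensing behave like soft and hard thresholding, for well-conditioned signals of prescribed strength and $n\gg r^2m$. Wang et al. (2026) obtained uniqueness and rate bounds for folded concave denoising with concavity below one. Lower bounds for whole classes of convex penalties were given by Bellec (2018) and Celentano and Montanari (2022). We know of no result that gives the attainable error as a function of the concavity.

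In this paper we find that function. For $m\times M$ matrices, the ratio of the best worst-case error at concavity $\zeta$ to the minimax error tends to
$$\inf_{0<s\le1}\big\{\Psi(\zeta/s)+\theta(1-s)^2\big\},\qquad \theta=\lim\frac{n^2}{rmM(m+M)},$$
with $\Psi$ explicit. Here $s$ is the training residual relative to the noise level. Reducing it multiplies the effective concavity by $1/s$ and costs $\theta(1-s)^2$. That fitting noise can be harmless is well known (Bartlett et al., 2020; see Zhou et al., 2023, for matrix sensing). Here it strictly lowers the error whenever $\theta$ is finite and $\zeta$ is positive but subcritical.

The lower bound allows nonseparable penalties that vary arbitrarily with the problem size. Its main difficulty is that Gordon's comparison inequality is one-sided without convexity. We show that it is nevertheless tight for nearly prescribed singular values. We also obtain the exact error of SCAD and MCP for $n\gg rM$, with no condition on the nonzero singular values.

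Section 2 describes the model and the estimators. Section 3 states the results, Section 4 evaluates the formulas, and Section 5 concludes. The proofs are in the appendices.

**Notation.** Matrices are $m\times M$ with $m\le M$, and $d=r(m+M)$. The vector of singular values is $\gamma(\Theta)$. A vector is *ordered* if it is nonnegative and nonincreasing. We write $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_2$ for the Frobenius, nuclear and spectral norms, and $\|\cdot\|$ for the Euclidean norm. The matrices $Z,H$ have i.i.d. $N(0,1)$ entries. "W.h.p." means with probability tending to one, and $\infty\cdot0=0$.

## 2 Low-rank Matrix Estimation with Penalties of Bounded Concavity

### 2.1 The Observation Model

We observe
$$y_i=\langle X_i,\Theta^*\rangle+\epsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
where $\operatorname{rank}\Theta^*\le r$, the entries of the $X_i$ are i.i.d. $N(0,1)$, and the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables. We abbreviate this to $y=\mathfrak X(\Theta^*)+\epsilon$. The population loss has curvature $\kappa=1$. Singular values are measured in units of $\sigma_n=\sigma\sqrt{M/n}$, and we put $x_i=\gamma_i(\Theta^*)/\sigma_n$.

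### 2.2 The Penalized Estimator

Let $\mathfrak P_\zeta$ be the class of proper lower semicontinuous functions $P:\mathbb R^{m\times M}\to\mathbb R\cup\{\infty\}$ that depend only on the singular values and for which $P+\frac\zeta2\|\cdot\|_F^2$ is convex. We study
$$\widehat\Theta\in\operatorname*{argmin}_\Theta\ \frac1{2n}\|y-\mathfrak X(\Theta)\|^2+P(\Theta).\tag{2.2}$$
The penalty may depend on $n,m,M,r,\sigma$, but not on the data. A guarantee should hold for every optimal solution, so we define
$$\operatorname{Err}(P,\Theta^*)=\sup_{\widehat\Theta}\frac{n\|\widehat\Theta-\Theta^*\|_F^2}{\sigma^2d},$$
with $\operatorname{Err}=\infty$ when (2.2) has no solution.

### 2.3 Examples

**Example 2.1** (Folded Concave Penalties). For a nondecreasing concave profile $p$ with $p(0)=0$, let
$$P_p(\Theta)=\sigma_n^2\sum_ip\big(\gamma_i(\Theta)/\sigma_n\big).$$
If $p'$ is $\zeta_-$-Lipschitz, then $P_p\in\mathfrak P_{\zeta_-}$, because $p(t)+\zeta_-t^2/2$ is convex and nondecreasing. With shape parameter $b$, MCP has $\zeta_-=1/b$ and SCAD has $\zeta_-=1/(b-1)$.

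**Example 2.2** (Smoothed Penalties). Put $P_{p,1}=P_p$. For $0<s<1$, define the Moreau envelope
$$P_{p,s}(\Theta)=\min_L\Big\{sP_p(L)+\frac\mu2\|\Theta-L\|_F^2\Big\},\qquad\mu=\frac s{1-s}\cdot\frac{mM}n.$$
If $\zeta>s\zeta_-$ and $\mu$ is large, the quadratic form $\mu\|\Theta-L\|_F^2+\zeta\|\Theta\|_F^2-s\zeta_-\|L\|_F^2$ is convex. Partial minimization preserves convexity, so then $P_{p,s}\in\mathfrak P_\zeta$.

## 3 Main Theory

The following assumption is in force throughout.

**Assumption 3.1.** $M\to\infty$, $m/M\to\beta\in(0,1]$, $r/m\to0$, $n/d\to\infty$, and $n^2/(mMd)\to\theta\in[0,\infty]$.

Put $\lambda_0=1+\sqrt\beta$. Let $\phi(x)=\sqrt{(x+1/x)(x+\beta/x)}$ for $x>\beta^{1/4}$, and $\phi(x)=\lambda_0$ otherwise. In denoising, a signal singular value $x$ is observed at $\phi(x)$, and estimating it by $\eta$ incurs the loss
$$\ell(x,\eta)=x^2-2x\phi'(x)\eta+\eta^2$$
(Gavish and Donoho, 2017). For $\zeta\ge0$, define
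$$\Psi(\zeta)=\frac1{1+\beta}\sup_{x>\beta^{1/4}}\ \min\big\{\ell(x,\eta):\ \eta\ge0,\ (1-\zeta)\eta\le\phi(x)-\lambda_0\big\},$$
$$\mathcal R(\zeta,\theta)=\inf_{0<s\le1}\big\{\Psi(\zeta/s)+\theta(1-s)^2\big\}.$$

### 3.1 Results for Generic Penalties

We first record that no estimator improves on the normalized error 1, however strong the signal.

**Proposition 3.2.** For each $\varepsilon\in(0,1)$ there is $x_\varepsilon$ with the following property. For any sequence $x\ge x_\varepsilon$ and any estimators $\widetilde\Theta$, there are matrices $\Theta^*$ of rank $r$ with $x_1,\dots,x_r\in[x,2x]$ such that $n\|\widetilde\Theta-\Theta^*\|_F^2>(1-\varepsilon)\sigma^2d$ w.h.p.

**Theorem 3.3** (Exact Risk at a Given Concavity). Fix $\zeta\ge0$ and $\varepsilon>0$.

(i) Every sequence of penalties $P\in\mathfrak P_\zeta$ satisfies
$$\sup_{\operatorname{rank}\Theta^*\le r}\mathbb P\big(\operatorname{Err}(P,\Theta^*)>\mathcal R(\zeta,\theta)-\varepsilon\big)\to1.$$

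(ii) Some sequence of penalties $P\in\mathfrak P_\zeta$, of the form in Example 2.2, satisfies
$$\sup_{\operatorname{rank}\Theta^*\le r}\mathbb P\big(\operatorname{Err}(P,\Theta^*)>\mathcal R(\zeta,\theta)+\varepsilon\big)\to0.$$

**Corollary 3.4** (Critical Concavity). Define $\zeta_c$ by
$$\frac1{1-\zeta_c}=\sup_{x>\beta^{1/4}}\frac{x\phi'(x)-\sqrt{1+\beta-x^2+x^2\phi'(x)^2}}{\phi(x)-\lambda_0}.$$
Then $0<\zeta_c<1$, and $\zeta_c=1/2$ when $\beta=1$. Moreover:

(i) $\mathcal R(0,\theta)=1+\lambda_0^2/(1+\beta)$ for all $\theta$. This equals 3 when $\beta=1$.

(ii) If $\theta>0$, then $\mathcal R(\zeta,\theta)=1$ if and only if $\zeta\ge\zeta_c$.

(iii) If $\theta=0$, then $\mathcal R(\zeta,\theta)=1$ for every $\zeta>0$.

(iv) If $\theta<\infty$ and $0<\zeta<\zeta_c$, then $\mathcal R(\zeta,\theta)<\Psi(\zeta)$.

For square matrices and $\theta>0$, the illustrative choice $\zeta_-=\kappa/2$ of Gui and Gu (2015) is therefore exactly the least concavity compatible with the minimax constant.

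**Remark 3.5.** Gui and Gu (2015, Remark 3.9) assert a squared error of order $\sigma^2r^2/n$ when all nonzero singular values are large. Proposition 3.2 rules this out. Their equations (B.5) and (B.15) treat $\Pi_{\mathcal F}+\Pi_{\mathcal F^\perp}$ as the identity, which omits the $r(m+M-2r)$ directions that rotate the singular subspaces. We use none of their results. In this model the worst-case gain from nonconvexity is the constant factor in Corollary 3.4.

### 3.2 Results for Specific Examples

**Assumption 3.6.** The profile $p$ is fixed and continuously differentiable, $p(0)=0$, and:

(i) $p'(0)=\lambda>\lambda_0$;

(ii) $p'$ is nonincreasing and $\zeta_-$-Lipschitz, with $\zeta_-<1$;

(iii) $p'(t)=0$ for all $t\ge\nu$, for some $\nu$.

Let $\eta_p(v)=\operatorname{argmin}_{t\ge0}\{\frac12(t-v)^2+p(t)\}$.

**Theorem 3.7.** Suppose Assumption 3.6 holds. Fix $s\in(0,1]$, with $s=1$ if $\theta=\infty$. Uniformly over $\operatorname{rank}\Theta^*\le r$, w.h.p. problem (2.2) with $P=P_{p,s}$ has a solution, and every solution satisfies
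$$\frac{n\|\widehat\Theta-\Theta^*\|_F^2}{\sigma^2d}=\frac1{(1+\beta)r}\sum_{i=1}^r\ell\big(x_i,\eta_p(\phi(x_i))\big)+\theta(1-s)^2+o(1).$$
For the nuclear norm profile $p(t)=\lambda t$ with $\lambda>\lambda_0$, we have $\operatorname{Err}(P_p,\Theta^*)\le1+\lambda^2/(1+\beta)+o(1)$ in the same sense.

**Remark 3.8.** Since $(1-\zeta_-)\eta_p(v)\le(v-\lambda_0)_+$, an unsmoothed penalty as in Assumption 3.6 has worst-case error at least $\Psi(\zeta_-)$. The improvement in Corollary 3.4(iv) thus comes from the smoothing.

Also, $\ell(x,\phi(x))=1+\beta+3\beta/x^2$ for $x>\beta^{1/4}$. Hence no fixed SCAD or MCP satisfying Assumption 3.6 is minimax, and $\nu$ must grow as $\varepsilon\to0$. For $\beta=1$ and $\zeta=1/2$, the profiles in our proof converge to the one with
$$p'(t)=\max\big\{2-t/2,\ \sqrt{t^2+4}-t\big\}.$$

## 4 Numerical Illustration

For square matrices, the substitution $w=1/x$ gives, for $\zeta<1$,
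$$\Psi(\zeta)=1+\frac12\sup_{0<w<1}\Big\{\Big(\frac{2-(2-\zeta)w-\zeta/w}{1-\zeta}\Big)_+^2-w^2\Big\}.$$
The values below are evaluations of the limiting formulas, not simulations.

| $\zeta$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|---|
| $\mathcal R(\zeta,\infty)$ | 3 | 1.76 | 1.45 | 1.25 | 1.11 | 1 |
| $\mathcal R(\zeta,0)$ | 3 | 1 | 1 | 1 | 1 | 1 |

As $\lambda\downarrow2$, Theorem 3.7 gives worst-case errors of about 2.04 for SCAD with $b=3.7$, and about 1.08 for MCP with $b=7/3$.

## 5 Conclusions

We determined the best error that a spectral penalty of given concavity can guarantee in Gaussian matrix sensing. There is a critical concavity, equal to $1/2$ for square matrices, which drops to zero when $n\ll\sqrt r\,M^{3/2}$. The results concern global minimizers. Matrix completion, penalties that depend on the singular vectors, and the regime $n\asymp d$ are not covered.

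## A Background

Replace $\Theta$ by $\sqrt n\,\Theta/\sigma$ and $y$ by $y/\sigma$, and multiply (2.2) by $n/\sigma^2$. This preserves $\mathfrak P_\zeta$. With $A=\mathfrak X/\sqrt n$ and $\xi\sim N(0,I_n)$, the model and objective become
$$y=A\Theta^*+\xi,\qquad\tfrac12\|y-A\Theta\|^2+P(\Theta).$$
Now $\sigma_n=\sqrt M$, and the normalized error is $\|\widehat\Theta-\Theta^*\|_F^2/d$. Uniform statements are proved by considering arbitrary sequences. We use Gaussian concentration, the singular value inequalities of Weyl, Mirsky and von Neumann, and the following facts.

**(F1)** The singular values of $Z/\sqrt M$ follow the Marchenko–Pastur law, whose support is $[1-\sqrt\beta,\lambda_0]$, and the extreme ones converge to the endpoints. A standard Gaussian $k\times l$ matrix with $k/l\to0$ has all its singular values equal to $(1+o_P(1))\sqrt l$.

**(F2)** (Benaych-Georges and Nadakuditi, 2012; Gavish and Donoho, 2017, Lemmas 1–2.) For unit vectors $u,v$ and fixed $x$, the top singular value of $xuv^\top+Z/\sqrt M$ converges to $\phi(x)$. If $x>\beta^{1/4}$, its singular vectors satisfy $\langle u,\hat u\rangle\langle v,\hat v\rangle\to(x^4-\beta)/(x^3\phi(x))=\phi'(x)$.

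**(F3)** For fixed $\delta>0$, w.h.p. $A$ is a $(1\pm\delta)$-isometry on matrices of rank at most $k$ if $n\ge C_\delta kM$ (Candès and Plan, 2011). Take $k/r\to\infty$ slowly and cut the SVD of $\Delta$ into blocks of rank $k$. This gives, uniformly in $\Delta$,
$$\big|\|A\Delta\|-\|\Delta\|_F\big|\le o_P(1)\big(\|\Delta\|_F+\|\Delta\|_*/\sqrt r\big).$$

**(F4)** (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015, Theorem 3.) Let $G:\mathbb R^{m\times M}\to\mathbb R^k$ and $g\in\mathbb R^k$ be standard Gaussian, with $g$ independent of $H$. Fix $b\in\mathbb R^k$ and put
$$\Gamma(\Delta)=\big\|b-\|\Delta\|_F\,g\big\|-\langle H,\Delta\rangle.$$
For closed $S$ and continuous $\psi$,
$$\mathbb P(\exists\Delta\in S:\|b-G\Delta\|<\psi(\Delta))\le2\,\mathbb P(\exists\Delta\in S:\Gamma(\Delta)<\psi(\Delta)).\tag{A.1}$$
For compact convex $S$ and $c\ge0$,
$$\mathbb P\big(\min_S\|b-G\Delta\|>c\big)\le2\,\mathbb P\big(\min_S\Gamma>c\big).\tag{A.2}$$

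**(F5)** For ordered $t$, the set
$$K_t=\Big\{\Theta:\sum_{i\le j}\gamma_i(\Theta)\le\sum_{i\le j}t_i\text{ for all }j\Big\}$$
is the convex hull of the matrices with singular values $t$. Write $P(t)=P(\operatorname{diag}t)$. By convexity, for $P\in\mathfrak P_\zeta$ and $\Theta\in K_t$,
$$P(\Theta)\le P(t)+\tfrac\zeta2\big(\|t\|^2-\|\Theta\|_F^2\big).\tag{A.3}$$

## B Proof of the Main Results

### B.1 Proof of Proposition 3.2

Put $\gamma=x\sqrt M$ and $\tau^2=2/\varepsilon$. Draw $a\in\mathbb R^{(m-r)\times r}$ and $b\in\mathbb R^{r\times(M-r)}$ with i.i.d. $N(0,\tau^2)$ entries, and let
$$\Theta^*=\begin{pmatrix}\gamma I_r&b\\a&ab/\gamma\end{pmatrix}=\Theta_0+S+\Xi.$$
Here $S$ consists of the off-diagonal blocks and $\Xi$ of the lower right block. The matrix $S$ ranges over a subspace $T$ of dimension $d'=d-2r^2\sim d$.

Let $\mathcal E$ be the event that $\|a\|_2,\|b\|_2\le2\tau\sqrt M$, $\|A|_T\|_2^2\le1+\varepsilon/2$ and $\|A\Xi\|^2\le2\|\Xi\|_F^2$. It holds w.h.p. On $\mathcal E$, if $x\ge2\tau$, then $\Theta^*$ has rank $r$ and nonzero singular values in $[\gamma,2\gamma]$, and $\|A\Xi\|^2\le32\tau^4d/x^2$.

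Consider first the linear model $y=A(\Theta_0+S)+\xi$. When $\|A|_T\|_2^2\le1+\varepsilon/2$, the posterior of $S$ is Gaussian with precision at most $1+\varepsilon$. By Anderson's inequality, the event
$$\mathcal E\cap\{\|\Pi_T\widetilde\Theta-S\|_F^2\le(1-\varepsilon)d\}$$
has probability at most $\mathbb P(\chi^2_{d'}\le(1-\varepsilon^2)d)\le e^{-c_\varepsilon d}$.

Given $(S,A)$, the likelihood ratio of the true model to the linear one has second moment $\exp\|A\Xi\|^2$. By Cauchy–Schwarz, the true probability of the same event is at most $\exp(-c_\varepsilon d/2+16\tau^4d/x^2)$. This tends to zero if $x_\varepsilon$ is large.

Finally, $\|\widetilde\Theta-\Theta^*\|_F\ge\|\Pi_T\widetilde\Theta-S\|_F$. Averaging over $(a,b)$ yields the required $\Theta^*$. ∎

### B.2 Proof of Corollary 3.4

This proof uses only the definitions. Let
$$\eta_*(v)=\sqrt{\big(v-\lambda_0^2/v\big)\big(v-(1-\sqrt\beta)^2/v\big)}\quad(v\ge\lambda_0),$$
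and $\eta_*=0$ below $\lambda_0$. This is the optimal shrinker of Gavish and Donoho (2017). It is concave on $[\lambda_0,\infty)$, being a geometric mean of concave functions, and $v-\eta_*(v)$ decreases there from $\lambda_0$ to 0.

For $x>\beta^{1/4}$, direct calculation gives $\eta_*(\phi(x))=x\phi'(x)$ and
$$\ell(x,\eta)=1+\beta-\rho(x)^2+\big(\eta-x\phi'(x)\big)^2,\tag{B.1}$$
where
$$\rho(x)=\phi(x)^{-1}\sqrt{1-\beta+\beta^2+\beta(1+\beta)x^{-2}+\beta^2x^{-4}}.$$
Since $\rho(x)\to0$ as $x\to\infty$, we have $\Psi\ge1$, with equality for $\zeta\ge1$. For $\zeta<1$,
$$(1+\beta)(\Psi(\zeta)-1)=\sup_x\Big\{\Big(x\phi'(x)-\frac{\phi(x)-\lambda_0}{1-\zeta}\Big)_+^2-\rho(x)^2\Big\}.\tag{B.2}$$
Thus $\Psi$ is nonincreasing, and $\Psi(\zeta)=1$ exactly when $\zeta\ge\zeta_c$.

The ratio defining $\zeta_c$ is negative near $\beta^{1/4}$ and tends to 1 from above as $x\to\infty$. Hence $0<\zeta_c<1$. For $\beta=1$ the ratio is
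$$\frac{x^2-2}{(x-1)^2}=2-\frac{(x-2)^2}{(x-1)^2},$$
so $\zeta_c=1/2$.

At $\zeta=0$, the supremum in (B.2) is $\lambda_0^2$, approached as $x\to\infty$. This proves (i). Taking $s$ small proves (iii).

For (ii), sufficiency follows by taking $s=1$. If $\zeta<\zeta_c$, choose $s_0<1$ with $\zeta/s_0<\zeta_c$. Then $\mathcal R\ge\min\{\Psi(\zeta/s_0),1+\theta(1-s_0)^2\}>1$.

For (iv), (B.2) is convex in $1/(1-\zeta)$ and vanishes at $\zeta_c$. So $\Psi(\zeta/s)$ decreases at least linearly as $s$ moves below 1, while $\theta(1-s)^2$ is quadratic. ∎

### B.3 Proof of Theorem 3.3(i)

Define $\bar\gamma(\Theta)=\mathbb E\gamma(\Theta+Z)$, $\bar z=\bar\gamma(0)$, and $N=\sqrt n\|\xi\|=n(1+o_P(1))$. Let
$$D(\Theta)=\sqrt n\,\|y-A\Theta\|,\qquad q(t)=N+\tfrac12\|\Theta^*\|_F^2+\tfrac12\|t\|^2-\langle\bar\gamma(\Theta^*),t\rangle.$$
The objective is $D^2/(2n)+P$. Let $1_r$ be the indicator of the first $r$ coordinates, and let $J=\operatorname{diag}(1_r)$.

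We need three lemmas, proved in Sections D.2–D.4. In the last two, $\Theta^*$ and $\Theta'$ are deterministic with squared Frobenius norms $O(d)$.

**Lemma B.1.** (i) For deterministic $\Theta$, w.h.p. all ordered $t$ satisfy
$$|\langle\gamma(\Theta+Z)-\bar\gamma(\Theta),t\rangle|\le3\|t\|\log M.$$

(ii) For fixed $x>\beta^{1/4}$,
$$\big\|\bar\gamma(x\sqrt MJ)-\bar z-\sqrt M(\phi(x)-\lambda_0)1_r\big\|^2=o(d).$$

**Lemma B.2.** For fixed $C$, w.h.p. all $\Theta$ with $\|\Theta\|_F^2\le Cd$ satisfy
$$D(\Theta)\ge q(\gamma(\Theta))+\langle\Theta'-\Theta^*,\Theta\rangle-\langle\bar\gamma(\Theta')-\bar\gamma(\Theta^*),\gamma(\Theta)\rangle-o(d).$$

**Lemma B.3.** Let $P\in\mathfrak P_\zeta$, and suppose $\zeta=0$ or $\theta>0$. There is $\delta_n\to0$ such that, w.h.p., every minimizer $\widehat\Theta$ and every $t\in\mathbb R_+^m$ with $\|t\|^2\le d/\delta_n$ satisfy
$$\frac{D(\widehat\Theta)^2}{2n}+P(\widehat\Theta)\le\frac{(q(t)+\delta_nd)_+^2}{2n}+P(t)+\zeta\delta_nd.\tag{B.3}$$

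*Proof of Theorem 3.3(i).* If the claim fails, there are $R<\mathcal R(\zeta,\theta)$, $c>0$ and a subsequence along which $\mathbb P(\operatorname{Err}\le R)\ge c$ for every $\Theta^*$ of rank at most $r$. We show that $R\ge\mathcal R(\zeta,\theta)$.

If $\theta=0<\zeta$, this follows from Proposition 3.2 applied to a measurable selection of minimizers. So assume that $\zeta=0$ or $\theta>0$.

Given signals with $\|\Theta^*\|_F^2=O(d)$, the event $\{\operatorname{Err}\le R\}$ eventually meets any finite intersection of events that hold w.h.p. Choose data in such an intersection, together with a minimizer, and call the resulting sequence a *run*. Write $\hat t=\gamma(\widehat\Theta)$ and $\widehat D=D(\widehat\Theta)$. Then $\|\hat t\|^2=O(d)$. We pass to subsequences so that bounded quantities converge.

When $\zeta=0$, we use one run at a time and may take $P$ strictly convex. Indeed, as $\delta\downarrow0$, the solution for $P+\delta\|\cdot\|_F^2$ converges to the least-norm solution for $P$. A small enough $\delta$ at each problem size gives $\mathbb P(\operatorname{Err}\le R+o(1))\ge c/2$ for the given signal, which is all we use.

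**Step 1: The residual.** Lemma B.2 with $\Theta'=\Theta^*$ gives
$$\widehat D\ge q(\hat t)-o(d).\tag{B.4}$$
Since $q(\hat t)\le N+O(d)$, (B.3) with $t=\hat t$ shows that $s=\lim\widehat D/n$ lies in $[0,1]$. If $s>0$, it also shows that
$$\widehat D=q(\hat t)+o(d).\tag{B.5}$$

If $\zeta=0$, then (B.3) implies
$$P(t)<P(\hat t)\ \Longrightarrow\ \widehat D<q(t)+\delta_nd.\tag{B.6}$$
When $\hat t\ne0$, strict convexity and symmetry give $P(\alpha\hat t)<P(\hat t)$ for $0<\alpha<1$. Letting $\alpha\uparrow1$ proves (B.5). When $\hat t=0$, (B.4) gives $s=1$. So (B.5) always holds for $\zeta=0$.

**Step 2: For $\zeta>0$, all runs have the same $s$.** Mirsky's inequality gives $\|\bar\gamma(\Theta^*)-\bar z\|\le\|\Theta^*\|_F$. In every run, therefore,
$$q(t)/n=1-\langle\bar z,t\rangle/n+o(1)\quad\text{when }\|t\|^2=O(d).\tag{B.7}$$
Take two runs with limits $s_0,s_1$, and let $t$ be the midpoint of their vectors $\hat t$. By (B.4) and (B.7), both runs have $q(t)/n\le(s_0+s_1)/2+o(1)$.

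Add the two inequalities (B.3), use weak convexity of $P$, and divide by $n$. This gives $(s_0^2+s_1^2)/2\le(s_0+s_1)^2/4$, so $s_0=s_1$. From now on, we fix $s$ and the subsequence by a run with $\Theta^*=0$.

**Step 3: The cost of fitting noise.** Let $k=\lfloor\sqrt{rm}\rfloor$, so that $r\ll k\ll m$ and $\hat t_k=o(\sqrt M)$. If $\theta>0$, then
$$\sum_{i\le k}\bar z_i\hat t_i=O(\sqrt{Mkd})=o(n).$$
By (B.4) and (B.7), $\sum_{i>k}\bar z_i\hat t_i\ge n(1-s-o(1))$. Since $\|\bar z\|^2\le mM$, Cauchy–Schwarz yields
$$\liminf\ d^{-1}\sum_{i>k}\hat t_i^2\ge\theta(1-s)^2.\tag{B.8}$$
This is trivial for $\theta=0$, and it forces $s=1$ for $\theta=\infty$.

**Step 4: Concavity forces shrinkage.** Suppose $s>0$ or $\zeta=0$. Put $\zeta'=\zeta/s$, with $\zeta'=0$ if $\zeta=0$. Take a run with $\Theta^*=x\sqrt MJ$ and $x>\beta^{1/4}$. Set
$$\eta=\lim\frac1{r\sqrt M}\sum_{i\le r}\hat t_i,\qquad\eta_2=\lim\frac1{rM}\sum_{i\le r}\hat t_i^2\ge\eta^2.$$

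Obtain $t'$ from $\hat t$ by swapping coordinates $i$ and $k+i$ for each $i\le r$. Then $P(t')=P(\hat t)$ and $\|t'-\hat t\|^2=2rM\eta_2+o(d)$. By (F1), $\bar z_i=(\lambda_0+o(1))\sqrt M$ uniformly for $i\le k+r$. Hence Lemma B.1(ii) gives
$$q(t')-q(\hat t)=rM(\phi(x)-\lambda_0)\eta+o(d).$$
For fixed $\alpha\in(0,1)$, the point $t^\alpha=(1-\alpha)\hat t+\alpha t'$ therefore satisfies
$$q(t^\alpha)-q(\hat t)=\alpha rM\big[(\phi(x)-\lambda_0)\eta-(1-\alpha)\eta_2\big]+o(d),$$
$$P(t^\alpha)-P(\hat t)\le\zeta\alpha(1-\alpha)rM\eta_2+o(d).$$

If $s>0$, inserting these in (B.3) and using (B.5) gives
$$(\phi(x)-\lambda_0)\eta\ge(1-\alpha)(1-\zeta')\eta_2.$$
If $\zeta=0$ and $\eta_2>0$, then $P(t^\alpha)<P(\hat t)$, and the same inequality follows from (B.4) and (B.6). It is trivial if $\eta_2=0$. Letting $\alpha\downarrow0$, we obtain
$$(1-\zeta')\eta\le\phi(x)-\lambda_0.\tag{B.9}$$

**Step 5: Alignment with the signal.** Fix $x'>x$. Choose the run of Step 4 so that Lemma B.2 also holds for $\Theta'=x'\sqrt MJ$. By (B.5) and Lemma B.1(ii),
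$$(x'-x)\langle J,\widehat\Theta\rangle\le r\sqrt M\big[(\phi(x')-\phi(x))\eta+o(1)\big].$$
Now $\|\widehat\Theta-\Theta^*\|_F^2=\|\hat t\|^2+x^2rM-2x\sqrt M\langle J,\widehat\Theta\rangle$. Together with (B.8), this gives
$$R\ge\frac1{1+\beta}\Big[x^2-2x\,\frac{\phi(x')-\phi(x)}{x'-x}\,\eta+\eta^2\Big]+\theta(1-s)^2.$$
When $\zeta=0$, discard the last term. Minimize over $\eta\ge0$ subject to (B.9), let $x'\downarrow x$, and take the supremum over $x$.

For $\zeta=0$ we get $R\ge\Psi(0)$. For $\zeta,s>0$, Step 2 shows that $s$ does not depend on $x$ or $x'$, and we get $R\ge\Psi(\zeta/s)+\theta(1-s)^2$.

**Step 6: The case $\zeta>0$, $s=0$.** Here $\theta<\infty$ by Step 3. Let $\widetilde\Theta$ be the rank-$k$ truncation of a measurable selection $\widehat\Theta$. Fix $\varepsilon'\in(0,1)$. Proposition 3.2 supplies a run with $\|\widetilde\Theta-\Theta^*\|_F^2\ge(1-\varepsilon')d$. By (B.8),
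$$\|\widehat\Theta-\Theta^*\|_F^2\ge\|\widetilde\Theta-\Theta^*\|_F^2+\sum_{i>k}\hat t_i^2-2\hat t_k\|\Theta^*\|_*\ge(1-\varepsilon'+\theta-o(1))d.$$
Hence $R\ge1+\theta\ge\mathcal R(\zeta,\theta)$. ∎

### B.4 Proof of Theorem 3.3(ii)

For $\zeta=0$, use the nuclear norm in Theorem 3.7 with $\lambda$ close to $\lambda_0$.

For $\zeta>0$, choose $s$ nearly attaining the infimum in $\mathcal R$, and put $\zeta_-=\min(\zeta/s,\zeta_c)$. For $\delta>0$, define
$$\eta_\delta(v)=\min\Big\{v,\ (1+\delta)\eta_*(v),\ \frac{(v-\lambda_0-\delta)_+}{1-\zeta_-}\Big\}.$$
On $[\lambda_0+\delta,\infty)$ this function is concave, starts from zero with slope $1/(1-\zeta_-)$, and eventually equals $v$. Therefore $p'(t)=\eta_\delta^{-1}(t)-t$ defines a profile that satisfies Assumption 3.6 and has $\eta_p=\eta_\delta$.

As $\delta\to0$, $\eta_\delta$ converges uniformly to $\min\{\eta_*(v),(v-\lambda_0)_+/(1-\zeta_-)\}$. This limit attains the minimum in the definition of $\Psi(\zeta_-)$ and differs from $\eta_*$ by a bounded function. For $x\le\beta^{1/4}$ the loss is $x^2\le1$. By (B.1),
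$$\sup_{x\ge0}\ell\big(x,\eta_\delta(\phi(x))\big)\to(1+\beta)\Psi(\zeta_-)=(1+\beta)\Psi(\zeta/s).$$

If $\theta=\infty$, then $s=1$ and $P_p\in\mathfrak P_\zeta$. If $\theta<\infty$, then $mM/n\to\infty$, so $P_{p,s'}\in\mathfrak P_\zeta$ eventually for every fixed $s'<s$. Take $s'$ close to $s$. In both cases Theorem 3.7 completes the proof. ∎

## C Proof of the Results for Specific Examples

We use two lemmas, proved in Sections D.1 and D.5. For an odd function $h$, let $h(X)$ be the matrix obtained by applying $h$ to the singular values of $X$.

**Lemma C.1.** Let $h$ be odd, continuously differentiable and compactly supported, and fix $\lambda'>\lambda_0$. Let $X$ be deterministic of rank at most $r$, with singular values $x_1,\dots,x_r$, and let $Y=X+Z/\sqrt M$. Uniformly in $X$:

(i) If $h(v)=v$ on $[0,\lambda']$, then
$$\|Y-h(Y)-X\|_F^2=\sum_{i\le r}\ell\big(x_i,\phi(x_i)-h(\phi(x_i))\big)+o_P(r).$$

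(ii) If $h=0$ on $[0,\lambda']$, then $\|h(Y)\|_F^2=\sum_{i\le r}h(\phi(x_i))^2+o_P(r)$.

The second lemma is a sharp matrix form of the null consistency condition of Zhang and Zhang (2012).

**Lemma C.2.** There is $\Lambda=(\lambda_0+o(1))\sqrt M$ such that, w.h.p., all $\Delta$ satisfy
$$\langle\xi,A\Delta\rangle-\tfrac12\|A\Delta\|^2\le(1+o(1))\sum_i\int_0^{\gamma_i(\Delta)}(\Lambda-v)_+\,dv.$$

*Proof of Theorem 3.7.* Write $\Delta=L-\Theta^*$. We first analyze any objective of the form
$$F(L)=\tfrac12\mathcal Q(\Delta)-\alpha\langle\xi,A\Delta\rangle+P_p(L),\tag{C.1}$$
where $\alpha=1+o_P(1)$ and the quadratic form satisfies $\mathcal Q(\Delta)=(1+o_P(1))\|A\Delta\|^2$ uniformly in $\Delta$. This includes the case $s=1$.

**Step 1: Localization.** Let $c=(1+\zeta_-)/2$, with $\zeta_-=0$ for the nuclear norm. Apply Lemma C.2 to $c\Delta$, divide by $c$, and use $p'(v)\ge(\lambda-\zeta_-v)_+$. This gives
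$$\langle\xi,A\Delta\rangle\le\tfrac c2\|A\Delta\|^2+(\lambda_0/\lambda+o(1))P_p(\Delta).$$
Use Mirsky's inequality for the first $r$ singular values of $L$, and $\gamma_i(L)\ge\gamma_{i+r}(\Delta)$ for the others. We obtain
$$P_p(L)-P_p(\Theta^*)\ge P_p(\Delta)-3\min\big\{\lambda\sqrt{rM}\|\Delta\|_F,\ rM\sup p\big\}.$$
Consequently, w.h.p., $F(L)\le F(\Theta^*)$ implies
$$\|A\Delta\|^2+P_p(\Delta)\le C\min\big\{\sqrt d\|\Delta\|_F,\ d\sup p\big\}.\tag{C.2}$$

We claim that $\|\Delta\|_*\le C'\sqrt r\|\Delta\|_F$. For the nuclear norm this is immediate. Otherwise $p$ is bounded and $p(v)\ge p(1)\min(v,1)$. By (C.2), only $O(r)$ singular values of $\Delta$ exceed $\sqrt M$, and the others sum to $O(\sqrt r\|\Delta\|_F)$. This proves the claim.

By (F3) and (C.2), the sublevel set $\{F\le F(\Theta^*)\}$ lies in a region
$$\|\Delta\|_F=O(\sqrt d),\qquad\|\Delta\|_*=O(\sqrt{rd}).\tag{C.3}$$
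In particular, $F$ has a minimizer $\widehat L$.

**Step 2: Reduction to denoising.** The matrix $Z=\sqrt nA^*\xi/\|\xi\|$ is standard Gaussian. By (F3), uniformly on (C.3),
$$F(L)=\tfrac12\|\Delta\|_F^2-\langle Z,\Delta\rangle+P_p(L)+o_P(d).$$
Without the error term, the right side is $(1-\zeta_-)$-strongly convex. Its minimizer is $L^\circ=\sqrt M\,\eta_p\big((\Theta^*+Z)/\sqrt M\big)$.

W.h.p. $L^\circ$ has rank at most $r$ and $\|L^\circ-\Theta^*\|_2\le2\lambda\sqrt M$, so it also satisfies (C.3). Hence every minimizer of $F$ satisfies $\|\widehat L-L^\circ\|_F^2=o_P(d)$.

Under Assumption 3.6, the function $v-\eta_p(v)$ can be approximated within any $\delta>0$ by a function $h$ as in Lemma C.1(i). W.h.p. this changes at most $r$ singular values, so it changes $L^\circ$ by at most $\delta\sqrt{rM}$. By (B.1), it changes each term $\ell$ by $O(\delta)$. Thus
$$\|L^\circ-\Theta^*\|_F^2=M\sum_{i\le r}\ell\big(x_i,\eta_p(\phi(x_i))\big)+o_P(d).$$

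For the nuclear norm, let $U,V$ hold the singular vectors of $\Theta^*$, and put $Z_\perp=(I-UU^\top)Z(I-VV^\top)$. W.h.p., $\lambda\sqrt MUV^\top+Z_\perp$ is a subgradient of $P_p$ at $\Theta^*$. The proximal map is nonexpansive, so
$$\|L^\circ-\Theta^*\|_F^2\le\|Z-Z_\perp-\lambda\sqrt MUV^\top\|_F^2\le d+\lambda^2rM+o_P(d).$$
This proves the theorem for $s=1$.

**Step 3: Smoothing.** Let $s<1$ and $\theta<\infty$, so that $n=o(mM)$. Put $\Sigma=AA^*$ and $W=s^{-1}(I+\Sigma/\mu)^{-1}$. By (F1), both $n\Sigma/(mM)$ and $W$ equal $I+o_P(1)$ in spectral norm.

Minimize first over $E=\Theta-L$. The solutions of (2.2) are the matrices $\widehat L+\widehat E$, where $\widehat L$ minimizes $\frac12(y-AL)^\top W(y-AL)+P_p(L)$ and
$$\widehat E=(s/\mu)A^*W(y-A\widehat L).$$

To bring this problem to the form (C.1), write $A=\Sigma^{1/2}O$. Here $O$ has orthonormal rows, is uniformly distributed, and is independent of $(\Sigma,\xi)$. Choose a scalar $\alpha>0$ and an orthogonal matrix $Q$, as functions of $(\Sigma,\xi)$, such that $\alpha Q^\top\Sigma^{1/2}\xi=\Sigma^{1/2}W\xi$. Let $A'=\Sigma^{1/2}QO$.

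Then $(A',\xi)$ has the law of $(A,\xi)$, and $\alpha=1+o_P(1)$. Moreover, uniformly in $\Delta$,
$$\langle W\xi,A\Delta\rangle=\alpha\langle\xi,A'\Delta\rangle,\qquad\|W^{1/2}A\Delta\|=(1+o_P(1))\|A'\Delta\|.$$
So Steps 1 and 2 give the error of $\widehat\Delta=\widehat L-\Theta^*$, as well as $\|A\widehat\Delta\|^2=O_P(d)$. Since $s/\mu=(1-s)n/(mM)$,
$$\|\widehat E\|_F^2=(1+o_P(1))\frac{(1-s)^2n^2}{mM},\qquad|\langle\widehat E,\widehat\Delta\rangle|=O_P\Big(\frac{n\sqrt{nd}}{mM}\Big)=o_P(d).$$
Adding the contributions completes the proof. ∎

## D Proof of Auxiliary Lemmas

### D.1 Proof of Lemma C.1

Outliers at sublinear rank are studied by Shmalo (2026). We need uniformity over all spike sizes, and obtain it by showing that the loss is additive over spikes.

Let $\mathcal Z,\mathcal Y$ be the symmetric dilations of $Z/\sqrt M$ and $Y$. Then $\mathcal Y=\mathcal Z+\mathcal U\mathcal D\mathcal U^\top$. Here $\mathcal U=\operatorname{diag}(U,V)$ holds the singular vectors of $X$ for the nonzero $x_i$, and $\mathcal D$ is the dilation of their diagonal matrix. We claim that there is a function $\ell_h$, depending only on $h$ and $\beta$, with $\ell_h(0)=0$ and
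$$\|h(\mathcal Y)-h(\mathcal Z)\|_F^2=\sum_{i\le r}\ell_h(x_i)+o_P(r).\tag{D.1}$$

Let $w(v)=1/(\mathrm i-v)$, and let $f$ be a polynomial in $w,\bar w$. By orthogonal invariance, $\mathbb Ef(\mathcal Z)$ is block diagonal with scalar blocks. By (F1), these scalars converge to limits $a_f,b_f$. For unit vectors $u,u'$, the map $Z\mapsto u^\top f(\mathcal Z)u'$ is $O(M^{-1/2})$-Lipschitz. Concentration on a net of size $e^{O(r)}$ gives
$$\|\mathcal U^\top f(\mathcal Z)\mathcal U-\operatorname{diag}(a_fI,b_fI)\|_2=o_P(1).\tag{D.2}$$

The Woodbury identity reads
$$w(\mathcal Y)=w(\mathcal Z)+w(\mathcal Z)\,\mathcal UK\mathcal U^\top w(\mathcal Z),\qquad K=\big(\mathcal D^{-1}-\mathcal U^\top w(\mathcal Z)\mathcal U\big)^{-1}.$$
W.h.p. $\operatorname{Im}w(\mathcal Z)\preceq-I/10$. Hence $\|K\|_2\le10$ for every $\mathcal D$, and the same holds with the limit in (D.2) substituted.

It follows that $\|f(\mathcal Y)-f(\mathcal Z)\|_F^2$ is a fixed linear combination of traces of products of $K$, $\bar K$ and matrices of the form in (D.2). These factors are bounded and have size at most $2r$. Substituting the limits costs $o_P(r)$. After the substitution, every factor is a direct sum of $2\times2$ blocks, one for each $x_i$. This proves (D.1) for $f$.

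The map $w$ sends $\mathbb R\cup\{\infty\}$ onto a circle, on which $h$ becomes a $C^1$ function. By trigonometric approximation, for each $\delta>0$ there is $f$ such that $g=h-f$ satisfies $|g(v)-g(v')|\le\delta|w(v)-w(v')|$. Expanding in eigenbases of $\mathcal Y$ and $\mathcal Z$ gives
$$\|g(\mathcal Y)-g(\mathcal Z)\|_F^2\le\delta^2\|w(\mathcal Y)-w(\mathcal Z)\|_F^2\le8r\delta^2.$$
Applied with $r=1$, this shows that the bounded functions $\ell_f^{1/2}$ converge uniformly as $\delta\to0$. Applied with general $r$, it then proves (D.1).

W.h.p. $\|Z\|_2<\lambda'\sqrt M$. In that case, the left side of (D.1) is twice the left side of (i) or (ii), respectively. Taking $r=1$ and using (F2) identifies $\ell_h$. ∎

### D.2 Proof of Lemma B.1

(i) The sum of the top $j$ singular values is $\sqrt j$-Lipschitz. So w.h.p. it is within $2\sqrt{j\log M}$ of its mean for all $j$. Sum by parts, with $t_{m+1}=0$, and use
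$$\sum_j(t_j-t_{j+1})\sqrt j\le\sum_jt_j/\sqrt j\le\|t\|\sqrt{1+\log m}.$$

(ii) Let $Y=x\sqrt MJ+Z$. Apply Lemma C.1(ii) to a narrow bump with maximum 1 at $\phi(x)$. Since $\gamma_{r+1}(Y)\le\|Z\|_2$, all but $o_P(r)$ of the top $r$ singular values of $Y/\sqrt M$ lie in any given neighborhood of $\phi(x)$. By (F1) and uniform integrability, the first $r$ coordinates contribute $o(d)$.

Let $Z'$ consist of the last $M-r$ columns of $Z$. For $i>r$, interlacing places both $\gamma_i(Y)$ and $\gamma_i(Z)$ in $[\gamma_i(Z'),\gamma_{i-r}(Z')]$. By (F1), the longest of these intervals has expected length $o(\sqrt M)$. Mirsky's inequality also gives $\|\bar\gamma(x\sqrt MJ)-\bar z\|_1\le xr\sqrt M$. Multiplying the two bounds shows that the remaining coordinates contribute $o(d)$. ∎

### D.3 Proof of Lemma B.2

Condition on $\xi$, and apply (A.1) with $b=\sqrt n\xi$, $G=\sqrt nA$ and $\Delta=\Theta-\Theta^*$. Uniformly for $\|\Delta\|_F^2=O(d)$,
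$$\big\|b-\|\Delta\|_Fg\big\|^2=N^2+n\|\Delta\|_F^2+o_P(nd).$$
Since $d=o(n)$, this gives
$$\Gamma(\Delta)=N+\tfrac12\|\Delta\|_F^2-\langle H,\Delta\rangle+o_P(d).\tag{D.3}$$
We have $\langle H,\Theta^*\rangle=O_P(\sqrt d)$. By von Neumann's inequality and Lemma B.1(i), uniformly in $\Theta$,
$$\langle H,\Theta\rangle\le\langle\bar\gamma(\Theta'),\gamma(\Theta)\rangle-\langle\Theta',\Theta\rangle+o_P(d).$$
Substituting in (D.3) proves the lemma. ∎

### D.4 Proof of Lemma B.3

We first show that $n$ linear constraints cannot keep a point far inside $K_u$. The argument counts dimensions of faces, as in the rank reduction of Barvinok (1995) and Pataki (1998).

**Lemma D.1.** Let $u$ be ordered, $T\in K_u$, and $A$ any linear map into $\mathbb R^n$. Then there is $T'\in K_u$ with $AT'=AT$ and $\|T'\|_F^2\ge\|u\|^2-2\sqrt n\,u_1^2$.

*Proof.* By approximation from above and compactness, assume $u_1>\dots>u_m>0$. Let $T'$ be an extreme point of $\{X\in K_u:AX=AT\}$. Choose bases in which $T'=\operatorname{diag}v$, with $v$ ordered.

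Call $j$ *tight* if $\sum_{i\le j}v_i=\sum_{i\le j}u_i$. For tight $j$ we have $v_j\ge u_j>u_{j+1}\ge v_{j+1}$, where $u_{m+1}=v_{m+1}=0$.

Let $b=\lceil2\sqrt n\rceil$, and suppose that $b$ consecutive indices are all non-tight. Since $b(b+1)/2-1>n$, some nonzero symmetric traceless matrix $E$, supported on the corresponding diagonal block, satisfies $AE=0$.

For small $\delta$, the matrices $T'\pm\delta E$ satisfy all non-tight constraints. By the gap $v_j>v_{j+1}$, the tight partial sums before the block are unchanged. If a tight index follows the block, then the block is positive definite, so that partial sum is unchanged too. This contradicts extremality.

Hence any $b$ consecutive indices include a tight one, and $v_i\ge u_{i+b-1}$ for $i\le m-b+1$. Therefore $\|v\|^2\ge\|u\|^2-(b-1)u_1^2$. ∎

*Proof of Lemma B.3.* By a diagonal argument, it suffices to treat $\|t\|^2\le Cd$ for fixed $C$. Sorting $t$ preserves $P$ and does not increase $q$, so we take $t$ ordered. Condition on $\xi$, with $N/n\to1$.

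For each deterministic $t$, we construct w.h.p. a matrix whose objective value is at most the right side of (B.3). All error terms and probabilities are uniform in $t$. Applying the construction to the $t$ that minimizes this right side then proves the lemma.

**Case $\zeta=0$.** Give $\Theta$ the singular values $t$ and the singular vectors of $\Theta^*+H$. By (D.3) and Lemma B.1(i), $\Gamma(\Theta-\Theta^*)=q(t)+o_P(d)$. By (A.2), w.h.p. $\min_{K_t}D\le(q(t)+\delta_nd)_+$. Now apply (A.3).

**Case $\zeta>0$, $\theta>0$.** By (A.3) and the bound $q(t)\le N+O(d)$, it suffices to find $\Theta\in K_t$ with
$$D(\Theta)\le q(t)_++o_P(d),\qquad\|\Theta\|_F^2\ge\|t\|^2-o(d).\tag{D.4}$$
We place the large part of $t$ explicitly and fit the small part by a convex program.

*Splitting $t$.* Let $\tau_1=d\sqrt M/n$. Then $\tau_1=o(\sqrt M)$. Since $\theta>0$, we also have $\sqrt n\tau_1^2/d=dM/n^{3/2}\to0$. Choose $k_n\to\infty$ so slowly that both properties hold for $k_n\tau_1$.

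Because $\int_0^\infty\|(t-\tau)_+\|_1\,d\tau=\|t\|^2/2$, some $\tau\in[\tau_1,k_n\tau_1]$ satisfies $\tau\|(t-\tau)_+\|_1\le Cd/(2\log k_n)$. Put $h=(t-\tau)_+$, $u=\min(t,\tau)$ and $\varepsilon_1=\tau(\|h\|_1+\|\Theta^*\|_*)$. Then
$$\varepsilon_1=o(d),\qquad\sqrt M(\|h\|_1+\|\Theta^*\|_*)=o(n),\qquad\sqrt n\tau^2=o(d).\tag{D.5}$$

*The large part.* Let $Z=\sqrt nA^*\xi/\|\xi\|$, and let $B$ be the component of $\sqrt nA$ in $\xi^\perp$. These are independent and standard Gaussian, and
$$D(\Theta^*+\Delta)^2=(N-\langle Z,\Delta\rangle)^2+\|B\Delta\|^2.$$
Let $\Theta_h$ have the singular values $h$ and the singular vectors of $\Theta^*+Z$. Put $\Delta_h=\Theta_h-\Theta^*$ and
$$a=N-\langle Z,\Delta_h\rangle,\qquad v^2=\|\Delta_h\|_F^2+\|u\|^2+2\varepsilon_1,\qquad w=\langle\bar z,u\rangle.$$
By (D.5), $a=n(1+o_P(1))$. Also $\|\Delta_h+T\|_F\le v$ for every $T\in K_u$.

With $n'=n+n^{3/4}$, write $(a,\sqrt{n'}\,v)=\varrho(\cos\omega,\sin\omega)$. Then $\varrho=a+v^2/2+o_P(d)$, and so
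$$\varrho-w=N+\tfrac12\big(\|\Theta^*\|_F^2+\|h\|^2+\|u\|^2\big)-\langle\gamma(\Theta^*+Z),h\rangle-\langle\bar z,u\rangle+o_P(d).$$
We have $|\langle\bar\gamma(\Theta^*)-\bar z,u\rangle|\le\varepsilon_1$ and $0\le\langle h,u\rangle\le\varepsilon_1$. With Lemma B.1(i), this gives
$$\varrho-w=q(t)+o_P(d).\tag{D.6}$$

*The small part.* Take $H$ and $g\in\mathbb R^{n-1}$ independent of $Z$. For fixed $\varphi$, let $T_\varphi$ have the singular values $u$ and the singular vectors of $Z_\varphi=Z\cos\varphi+H\sin\varphi$.

The quantity $\langle Z_\varphi,T_\varphi\rangle$ is a $\|u\|$-Lipschitz function of $Z_\varphi$ with mean $w$. By independence, $\langle Z_{\varphi+\pi/2},T_\varphi\rangle\sim N(0,\|u\|^2)$. So w.h.p., simultaneously on a grid of mesh $M^{-2}$,
$$\big(\langle Z,T_\varphi\rangle,\langle H,T_\varphi\rangle\big)=w(\cos\varphi,\sin\varphi)+O(\sqrt{d\log M}).$$

Take the grid point nearest to $\omega$, and set $\Delta=\Delta_h+\min(1,\varrho/w)T_\varphi$. Since $w\le M\|u\|$ and $\langle H,\Delta_h\rangle=O_P(\sqrt d)$, w.h.p.
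$$|N-\langle Z,\Delta\rangle|\le c_1:=(\varrho-w)_+|\cos\omega|+d^{3/4},$$
$$\|g\|\,\|\Delta\|_F-\langle H,\Delta\rangle\le c_2:=(\varrho-w)_+\sin\omega+d^{3/4}.$$

The numbers $c_1,c_2$ depend only on $Z$. Conditionally on $Z$, apply (A.2) with $G=B$, $b=0$ and the compact convex set
$$S=\{\Delta\in\Delta_h+K_u:|N-\langle Z,\Delta\rangle|\le c_1\}.$$
W.h.p. this yields $T\in K_u$ with
$$D(\Theta_h+T)\le\sqrt{c_1^2+c_2^2}\le(\varrho-w)_++2d^{3/4}.$$

Replace $T$ by the matrix $T'$ of Lemma D.1, which leaves $D$ unchanged. Then $\Theta=\Theta_h+T'$ lies in $K_t$, and
$$\|\Theta\|_F^2\ge\|t\|^2-4\varepsilon_1-2\sqrt n\tau^2.$$
Together with (D.5) and (D.6), this proves (D.4). ∎

### D.5 Proof of Lemma C.2

Condition on $\xi$, take $b=\sqrt n\xi$ in (F4), and let $g_1=\langle g,\xi\rangle/\|\xi\|$. For every $\Delta$,
$$\Gamma(\Delta)\ge\sqrt{n\|\xi\|^2+(\|g\|^2-g_1^2)\|\Delta\|_F^2}-(\|H\|_2+|g_1|)\|\Delta\|_*.$$
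By (A.1), there are $c_n\uparrow1$ and $\Lambda=(\lambda_0+o(1))\sqrt M$ such that w.h.p., for all $\Delta$ and with $t=c_n\gamma(\Delta)$,
$$\|\xi-A\Delta\|\ge\sqrt{\|\xi\|^2+\|t\|^2}-\Lambda\|t\|_1/\sqrt n.$$

Put $u=\min(t,\Lambda)$, $U=\|u\|^2$ and $V=\sum_i(\Lambda-u_i)t_i=\sum_i(\Lambda-u_i)u_i$. If $U\le n$, Cauchy–Schwarz bounds the square root below by $\|\xi\|\sqrt{1-U/n}+\langle u,t\rangle/\sqrt n$. Hence
$$\|\xi-A\Delta\|\ge\|\xi\|\sqrt{1-U/n}-V/\sqrt n.$$
Using $(a-b)_+^2\ge a^2-2ab$ for $a,b\ge0$, we get
$$\|\xi\|^2-\|\xi-A\Delta\|^2\le U\|\xi\|^2/n+2V\|\xi\|/\sqrt n.$$
This inequality is trivial if $U>n$. Finally, $\|\xi\|^2/n\to1$ in probability, and
$$U/2+V=\sum_i\int_0^{t_i}(\Lambda-v)_+\,dv,\qquad t_i\le\gamma_i(\Delta).\qquad∎$$
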